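# Meta-Policies for Mixing Restless Bandits: Near-Minimax Regret Against Arbitrary Finite-State Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to learn in a restless multi-armed bandit (RMAB) with unknown dynamics is to run a meta-policy over a finite list of candidate policies. The known fast rates for this approach require the best candidate to forget its initial condition. The time this takes can be exponential in the candidate's memory, or infinite. We remove the requirement. Let the candidates be arbitrary finite-state machines with $K$ states in total. Let the arms evolve independently of the player's actions and mix within $\tau$ slots; for Markov arms, $\tau$ is the mixing time multiplied by a logarithm. The arms may be hidden, non-Markovian and dependent on one another. Given $\tau$ and the horizon $n$, our meta-policy has regret $O(\sqrt{K\tau n})$. For $K$ and $n/(K\tau)$ above absolute constants, this is optimal up to a factor $O(\ln^{3/2}\tau)$, even for lists of two policies. Without knowledge of $\tau$, the regret is $\tilde O(\tau\sqrt{Kn})$. A variant attains near-logarithmic regret against every finite list of finite-state policies in every fixed finite communicating model.

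## I. Introduction

In a non-Bayesian RMAB, a player repeatedly chooses one of $N$ arms, all of which evolve under an unknown law. Since the arms have memory, a good policy moves among them in response to what it sees. The natural benchmark is therefore a dynamic policy.

Dai, Gai, Krishnamachari and Zhao [1] proposed to reach such a benchmark by treating finitely many policies as the arms of a second bandit. For two policies on identical two-state channels they proved regret $O(G(n)\ln n)$, with $G$ diverging arbitrarily slowly. They identified the length of time for which a policy should be run as the delicate point. They also asked for similar results on other problems with finitely many optimal or near-optimal options.

Their analysis rests on a lemma stating that a policy's expected total reward stays within a constant of its steady-state value, from any initial condition. This property belongs to the policy and the arms together. It can fail when the arms mix in two slots, and its constant can be exponentially large when the arms are i.i.d. (Section VII).

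We show that the meta-policy approach does not need this property. For finite-state policies with $K$ states in total we prove the following.

1. If the arms are uncontrolled and mix within $\tau$ slots, and $\tau$ and $n$ are known, regret $O(\sqrt{K\tau n})$ is attainable (Theorem 1). The bound does not involve the number of hidden states or any convergence rate of the policies.
2. If $\tau$ is unknown, regret $\tilde O(\tau\sqrt{Kn})$ is attainable for all $\tau$ simultaneously (Theorem 2).
3. For large enough $K$ and $n/(K\tau)$, every player has regret $\Omega(\sqrt{K\tau n}/\ln^{3/2}\tau)$ on some instance with dependent arms and only two listed policies (Theorem 3). Thus the total memory of the list, rather than its length, determines the worst-case cost of learning.
4. In every finite communicating model, including models in which actions affect the arms, regret $O(G(n)\ln n)$ is attainable with no prior knowledge (Theorem 4). Here the constants depend on the instance.

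When the list contains an optimal policy, the upper bounds are bounds on strict regret, the loss relative to a genie that knows the model.

## II. Related Work

### A. Bayesian RMAB

The RMAB with known parameters is due to Whittle [2] and is PSPACE-hard [3]. For identical two-state channels, the myopic policy is one of two round-robin rules, selected by the sign of the correlation. It is optimal for at most three channels, and for any number of positively correlated channels [4], [5]. These two rules form the list in [1].

### B. Non-Bayesian RMAB

For finite Markov arms whose states are seen when played, Ortner *et al.* [6] obtain $\tilde O(\sqrt n)$ strict regret, and Tekin and Liu [7] obtain near-logarithmic strict regret under further assumptions. Barak *et al.* [8] obtain gap-dependent logarithmic regret against the myopic policy. These methods estimate transition probabilities, and their bounds grow with the state spaces. Bounds free of the state spaces are known against the best single arm [9], [10].

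The closest stochastic result is that of Azar, Lazaric and Brunskill [11]. For $m$ policies and a chosen increasing function $f$, they obtain regret $\tilde O(f(n)\sqrt{mn})$. They require the best policy to induce a unichain process, and their bound applies once $f(n)$ exceeds its bias span.

Feige, Koren and Tennenholtz [12] allow arbitrary finite-state policies and adversarial rewards. They prove an upper bound $O(\sqrt K\,n\ln\ln n/\ln^{1/4}n)$ and a lower bound $\Omega(n/\ln^{3/2}n)$. To our knowledge, their nearly linear upper bound was the best available guarantee that holds uniformly over the instances of Theorem 1.

### C. Sources of the Techniques

Guessing a policy's state at random, and guessing again when rewards fall below a target, is an idea of [12]. Related discarding rules appear in bandits with infinitely many arms [13]. Lemma 1 is a form of the Pliss lemma [14], a relative of Riesz's rising sun lemma. Confidence levels that loosen toward the horizon follow [15].

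The lower bound uses the multi-scale walk of [16], which [12] used to hide a policy's state. Its Laplace likelihood-ratio argument comes from private counting [17], and its averaging step from [18].

## III. A New Approach to Meta-Policies

The usual meta-policy estimates the value of each candidate. We instead fix an *aspiration level* $\theta$, start from a random state, and abandon the run as soon as its average reward falls below $\theta$. However long it lasted, an abandoned run is at most one unit behind the aspiration.

This rule seems too impatient, but consider any reward sequence with average $g>\theta$. Roughly a fraction $g-\theta$ of its slots, at least, begin a stretch that gets far ahead of the aspiration without ever falling behind. This is a deterministic fact, so it holds for a policy that never reaches steady state.

After a pause of $\tau$ slots, the arms look as they do at a typical slot. A random guess then matches the state of the best policy with probability $1/K$. So each attempt costs about $\tau$ and is very profitable with probability about $(g-\theta)/K$.

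An aspiration $g-\varepsilon$ can therefore be maintained at a total cost of about $K\tau/\varepsilon$. Balancing this against $\varepsilon n$ gives $\sqrt{K\tau n}$. The remaining task is to locate the unknown $g$ at no greater cost.

## IV. Restless Bandits under Unknown Mixing Models

The environment is a random sequence $Z_1,Z_2,\ldots$ in a measurable space, unaffected by the player. Playing an arm in slot $t$ yields an observation that is a function of $Z_t$ and the arm. The observation includes a reward $Y_t\in[0,1]$.

The environment is **$(\tau,\eta)$-mixing**, for an integer $\tau\ge1$, if there is a law $\nu$ on sequences such that, for all $t\ge0$ and all measurable $\mathcal E$, almost surely,

$$
\Big|\mathbb P\big\{(Z_{t+\tau},Z_{t+\tau+1},\ldots)\in\mathcal E\mid Z_1,\ldots,Z_t\big\}-\nu(\mathcal E)\Big|\le\tfrac12\nu(\mathcal E)+\eta. \tag{1}
$$

A stationary process whose past is independent of its future beyond a gap $\tau$ is $(\tau,0)$-mixing. Now take $N$ independent, possibly hidden, Markov arms with total-variation mixing times at most $t_{\rm mix}$ and any initial states. After $\ell t_{\rm mix}$ steps their joint law is within $N2^{-\ell}$ of stationarity. Hence (1) holds with

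$$
\eta=\frac1{Kn},\qquad \tau=1+t_{\rm mix}\lceil\log_2(NKn)\rceil. \tag{2}
$$

A *finite-state policy* plays an arm determined by its current state, and computes its next state from that state and the observation. We regard a list of such policies as one machine. Its state set $Q$ is the disjoint union of theirs, and $K=|Q|$.

Let $Y_t^q$ be the reward in slot $t$ when the machine is followed from state $q$ in slot 1. The regret is

$$
R(n)=V_n-\mathbb E\sum_{t=1}^nY_t,\qquad V_n=\mathbb E\max_{q\in Q}\sum_{t=1}^nY_t^q .
$$

This benchmark chooses both the policy and its initial state in hindsight.

## V. Policy Construction

Both of our algorithms repeat the following procedure.

**Trial$(\theta,b)$.**

1. Draw an integer *charge* $c\ge1$ from a prescribed law, independently of the past. Play uniformly random arms for $c-1$ slots.
2. Run the machine from a uniformly random state of $Q$. The *score* is the sum of $Y_t-\theta$ over the slots of this run.
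3. Stop with *failure* as soon as the score is negative, and with *success* as soon as it is at least $b$.

For $\theta\le1$, the sum of $Y_t-\theta$ over any initial part of a trial, pause included, is at least $-c$. Over a successful trial it is at least $b-c$.

Algorithm 1 keeps an optimistic estimate $U$ of the benchmark's average reward, and lowers it when trials prove unprofitable. Its inputs are $n$, the law of $c$, an integer $J\ge0$, and targets $b_j$ and margins $\kappa_j\ge0$ for $0\le j\le J$. We require $c\le b_j$ always. Put

$$
t_j=\lceil n4^{-j}\rceil,\qquad x_j=2j+1,\qquad B_j=(x_j+1)b_j,\qquad d_j=4^{j+1}B_j/n .
$$

> **Algorithm 1: Meta-Policy for a Given Horizon**
>
> 1. Set $U=1$. Play arbitrarily through slot $t_{J+1}$.
> 2. For *epochs* $j=J,J-1,\ldots,0$, repeat the following *stage*, breaking off after slot $t_j$:
>    - Set $\theta=U-d_j-\kappa_j$, and set the *balance* $A$ to $0$.
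>    - While $A>-x_jb_j$: perform Trial$(\theta,b_j)$, subtract its charge from $A$, and add $b_j$ if it succeeded.
>    - The stage is now *ruined*. Set $U\leftarrow U-d_j$.

Algorithm 2 needs only a non-decreasing divergent function $G\ge1$. Put $T_i=2^{2^i}$.

> **Algorithm 2: Meta-Policy Without Prior Knowledge**
>
> For $i=1,2,\ldots$, do the following for a block of $T_i$ slots:
>
> 1. Set $h=\lceil G(T_{i-1})^{1/5}\rceil$, $M=\lceil h^3\ln T_i\rceil$ and $\theta=1$.
> 2. Repeat Trial$(\theta,\infty)$, with $c$ uniform on $\{1,\ldots,h\}$. After every $M$ failures, lower $\theta$ by $1/h$.

## VI. Regret Analysis

### A. Upper Bounds

**Theorem 1.** *With inputs that depend only on $K$, $\tau$ and $n$, Algorithm 1 satisfies*

$$
R(n)\le166\sqrt{K\tau n}+4K\eta n
$$

*for every list with $K$ states and every $(\tau,\eta)$-mixing environment.*

**Theorem 2.** *Let $n\ge2$. With inputs that depend only on $K$ and $n$, Algorithm 1 satisfies*

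$$
R(n)\le C(\tau+\ln n)\sqrt{Kn}\,\ln n+4K\eta n
$$

*for every list with $K$ states, all $\tau$ and $\eta$, and every $(\tau,\eta)$-mixing environment. Here $C$ is an absolute constant.*

We prepare the proofs with a standard inequality and four lemmas.

**Fact 1** (Ville's inequality). A nonnegative supermartingale that starts at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

**Lemma 1.** *Let $y_1,\ldots,y_n\le1$ and $b>0$. Call $t$ good if $\sum_{s=t}^vy_s\ge0$ for all $t\le v\le n$, and $\sum_{s=t}^ny_s\ge b$. At least $\sum_{s=1}^ny_s-b$ indices are good.*

*Proof.* Let $S_v$ be the partial sums, with $S_0=0$, and assume $S_n>b$. For a level $\ell\in[0,S_n-b]$, let $t-1$ be the last index with $S_{t-1}\le\ell$. Then $t\le n$, every later partial sum exceeds $\ell$, and $S_n-S_{t-1}\ge b$. So $t$ is good.

The levels that produce a given $t$ lie in $[S_{t-1},S_t)$, an interval of length at most one. These intervals cover $[0,S_n-b]$, which proves the claim. ∎

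For $\rho>0$ and $g\le1$, call trials **$(\rho,g)$-effective** if, for all $\theta\in[0,1]$ and $b>0$, conditionally on the history before the trial,

$$
\mathbb P\{\text{Trial}(\theta,b)\text{ succeeds}\}\ge\rho\,(g-\theta-b/n). \tag{3}
$$

In this definition a trial is never interrupted.

**Lemma 2.** *In a $(\tau,\eta)$-mixing environment, trials with a fixed charge $c\ge\tau$ are $(\rho,g)$-effective for*

$$
\rho=\frac1{3K},\qquad g=\frac{V_n-\tau}{n}-4K\eta .
$$

*Proof.* Let $\mathcal E_q$ be the set of environment sequences on which a run from $q$ succeeds, and let $p=K^{-1}\sum_q\nu(\mathcal E_q)$.

On each sample path, take a state $q^*$ attaining the maximum in $V_n$, and apply Lemma 1 to $y_t=Y_t^{q^*}-\theta$. Suppose that $t$ is good. A run started in slot $t$, from the state which this trajectory then occupies, reproduces its rewards and succeeds. Hence $(Z_t,Z_{t+1},\ldots)\in\bigcup_q\mathcal E_q$.

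For $t\ge\tau$, (1) bounds the probability of this last event by $\frac32Kp+\eta$. Taking expectations in Lemma 1 gives

$$
V_n-n\theta-b\le\tau+n\big(\tfrac32Kp+\eta\big). \tag{4}
$$

If a trial begins after slot $t$, its run begins in slot $t+c$. Apply (1) at time $t+c-\tau\ge t$, recalling that the player's coins are independent of the environment. The conditional probability of success is at least $p/2-\eta$. The same holds when $t$ is a stopping time, by conditioning on its value. Finally, (4) gives

$$
\frac p2-\eta\ge\frac1{3K}\Big(\frac{V_n-\tau}n-(3K+1)\eta-\theta-\frac bn\Big),
$$

which implies (3). ∎

In the next two lemmas, trials are $(\rho,g)$-effective, $\mathbb Ec\le\bar c$, and $\Lambda=3\bar c/\rho$.

**Lemma 3.** *A stage of epoch $j$ with $\theta\le g-b_j/n-\Lambda/b_j$ is ruined with conditional probability at most $e^{-x_j}$.*

*Proof.* Write $b=b_j$. Ignore the end of the epoch, since this can only increase the probability of ruin. If $\theta<0$, every trial succeeds and the balance never decreases.

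Otherwise, (3) shows that the success indicator $\xi$ of each trial has conditional mean at least $3\bar c/b$. A trial multiplies $e^{-A/b}$ by

$$
e^{c/b}\big(1-(1-e^{-1})\xi\big)\le1+(e-1)\frac cb-(1-e^{-1})\xi ,
$$

where we used $0\le c\le b$. Since $e-1<3(1-e^{-1})$, this factor has conditional mean at most one.

Count a trial that never ends as a failure, and freeze the balance after it. Then $e^{-A/b}$, indexed by trials, is a nonnegative supermartingale, and Fact 1 applies. ∎

**Lemma 4.** *Suppose $\delta\ge0$ and $\kappa_j+\delta\ge b_j/n+\Lambda/b_j$ for all $j$. Then Algorithm 1 satisfies*

$$
ng-\mathbb E\sum_{t=1}^nY_t\le n\delta+t_{J+1}+\sum_{j=0}^J\Big(5B_j+n4^{-j}\kappa_j+\frac{4^{j+1}B_j}{e^{x_j}-1}\Big). \tag{5}
$$

*Proof.* We first compare the total reward with the final value $U_{\rm end}$ of $U$. Consider the potential $F=\sum_{s\le t}Y_s-tU$, where $t$ is the current slot. When the first epoch starts, $F\ge-t_{J+1}$.

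Within a stage of epoch $j$, the sum of $Y_s-\theta$ over the completed trials is at least $A$. Each trial starts with $A>-x_jb_j$ and loses at most $c\le b_j$. So a stage of length $\ell$ earns at least $\ell\theta-B_j$, and lowers $F$ by at most $\ell(d_j+\kappa_j)+B_j$.

If the stage is ruined in slot $t$, then $t\ge n4^{-j-1}$, and the cut in $U$ raises $F$ by $td_j\ge B_j$. Thus ruined stages repay their term $B_j$. Epoch $j$ has at most one unruined stage and at most $n4^{-j}$ slots, and $n4^{-j}d_j=4B_j$. On every path, therefore,

$$
\sum_{t=1}^nY_t\ge nU_{\rm end}-t_{J+1}-\sum_{j=0}^J\big(5B_j+n4^{-j}\kappa_j\big). \tag{6}
$$

We next bound $U_{\rm end}$ from below. Call a stage of epoch $j$ *low* if $U-d_j\le g-\delta$. A low stage satisfies the hypothesis of Lemma 3. An unruined stage ends the epoch, so the expected number of ruined low stages in epoch $j$ is at most $\sum_{i\ge1}e^{-ix_j}=1/(e^{x_j}-1)$.

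Initially $U\ge g-\delta$, and ruin of a stage that is not low leaves $U>g-\delta$. Hence

$$
\mathbb EU_{\rm end}\ge g-\delta-\sum_{j=0}^J\frac{d_j}{e^{x_j}-1}.
$$

Substituting this into (6) proves (5). ∎

*Proof of Theorem 1.* Take $c=\tau$, and take $\rho$ and $g$ from Lemma 2. Then $\Lambda=9K\tau$. Put $D=\sqrt{\Lambda n}$. If $n\le\Lambda$, then $R(n)\le n\le D$ for any inputs, so assume $n>\Lambda$.

Let $J$ be the least nonnegative integer with $n4^{-J-1}\le D$, and set

$$
b_j=2^{-j}D,\qquad \kappa_j=2^{j+1}D/n .
$$

Since $4^J<n/D$, we have $b_j\ge4^{-J}D>\Lambda\ge c$, as required. Also $t_{J+1}\le2D$, and Lemma 4 applies with $\delta=0$. The right side of (5) is at most

$$
D\Big(2+\sum_{j\ge0}\frac{10(j+1)+2}{2^j}+\frac8{e-1}\sum_{j\ge0}(j+1)\Big(\frac2{e^2}\Big)^j\Big)\le(2+44+9)D=165\sqrt{K\tau n}.
$$

It remains to add $V_n-ng=\tau+4K\eta n$ and to note that $\tau\le\sqrt{K\tau n}$. ∎

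*Proof of Theorem 2.* Set $b_j=b=\sqrt{Kn}$, $\kappa_j=0$ and $J=\lceil\log_4n\rceil$. Let $c=2^i$ with probability $2^{-i-1}$ for $1\le i\le\lfloor\log_2b\rfloor$, and let $c=1$ otherwise.

We may assume $K\le n$ and $\tau\le b/2$, since otherwise the claim follows from $R(n)\le n$. Then $\bar c=1+\frac12\log_2n$ bounds $\mathbb Ec$, and $\mathbb P\{c\ge\tau\}\ge1/(4\tau)$. By Lemma 2, trials are effective with the same $g$ and with $\rho=1/(12K\tau)$. Thus $\Lambda=36K\tau\bar c$.

Apply Lemma 4 with $\delta=b/n+\Lambda/b$. The terms of (5) are as follows:

- $n\delta=b+36\tau\bar c\,b$, and $t_{J+1}=1$.
- $\sum_j5B_j=O(b\ln^2n)$.
- $\sum_j4^{j+1}B_j/(e^{x_j}-1)=O(b)$, because $4<e^2$.

Adding $V_n-ng$ completes the proof. ∎

**Remark 1.** By (2), independent hidden Markov arms give $R(n)=O\big(\sqrt{Kt_{\rm mix}\,n\ln(NKn)}\big)$, whatever their numbers of states. The algorithm stores one machine state and a constant number of counters.

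### B. Lower Bound

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge1300$, $\tau\ge3$ and $n\ge C_0K\tau$. There are two policies, with fixed initial states and at most $K$ states in total, such that for every player there is a $(\tau,0)$-mixing environment in which the expected total reward of one of the two exceeds the player's by at least*

$$
c_0\frac{\sqrt{K\tau n}}{(\ln\tau)^{3/2}} .
$$

The obstacle is that a player can usually exploit rewards that persist for $\tau$ slots, and so outperform the list. We need persistence that slows learning but cannot be exploited.

**Construction.** Let $k$ be the largest integer with $2^k+1\le\tau$, and let $L=2^k-1\ge\tau/4$. Let $m$ be the largest even integer with $13m\le K$, so that $m\ge\max\{100,K/26\}$. Put

$$
s=k^{-1/2},\quad \gamma=\frac s{4k},\quad p=\frac1{2L},\quad \lambda=\frac1{2n},\quad \varepsilon=\frac1{200}\sqrt{\frac{mL}n},\quad f(x)=\frac1{1+e^{-x}} .
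$$

An arm is a pair $(i,y)$, with *group* $i\in\{1,\ldots,m\}$ and *column* $y\in\{1,\ldots,13\}$. The groups are split into two equal halves. One unknown group $i^*$ is special. There are 13 hidden *tracks*, with levels $\ell_1=2\gamma$, $\ell_2=\gamma$, and $\ell_j=0$ for $j\ge3$.

For each $t\in\mathbb Z$, draw the following variables, all independent:

- bits $\zeta_t$ and $\chi_t$, with means $p$ and $\lambda$;
- a uniform permutation $\sigma_t$ of $\{1,\ldots,13\}$, which assigns tracks to columns;
- for each group $i$, a track $e_{t,i}\in\{1,2\}$, equal to 1 with probability $\frac12+\varepsilon\mathbb I\{i=i^*\}$;
- variables $\xi_{t,1},\ldots,\xi_{t,L}$ with density $e^{-|x|/s}/(2s)$.

Let $v^-$ be the integer $v$ with its lowest nonzero binary digit set to zero. Define $W_{t,0}=0$ and $W_{t,v}=W_{t,v^-}+\xi_{t,v}$ for $1\le v\le L$. Each $W_{t,v}$ is a sum of at most $k$ of the $\xi$'s. Each integer lies in at most $k$ of the intervals $(v^-,v]$, because intervals of equal length are disjoint.

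Slot $t$ is an *entry* if $\zeta_t=1$. Its *age* is $v=t-u$, where $u\le t$ is the latest entry. It is *active* if $1\le v\le L$. Playing $(i,y)$ in slot $t$ reveals $\min\{v,L+1\}$, together with a reward and a *pointer*:

| Slot | Reward | Pointer |
|---|---|---|
| entry | $0$ | $\sigma_{t+1}(e_{t,i})$ |
| active, with $j=\sigma_t^{-1}(y)$ | $f(W_{u,v}+\ell_j)$ | $\sigma_{t+1}(j)$ |
| other | $0$ | $1$ |

If $\chi_t=1$ and $i$ lies in the same half as $i^*$, the observation also *announces* $i^*$.

All outcomes in slot $t$ depend only on variables with time indices in $[t-L,t+1]$. The environment is stationary and $\tau\ge L+2$, so it is $(\tau,0)$-mixing.

There is one listed policy for each half. Its state is the arm it will play next, and it starts at a fixed arm in its half. It always plays the column just pointed to. It keeps its group until it sees an announcement, and then moves to the announced group. The two policies have $13m$ states in total.

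Let $I_u$ denote the group played in slot $u$. The next lemma says that leaving the pointer never pays.

**Lemma 5.** *Let $u\ge1$ and $1\le v\le L$, and condition on slot $u+v$ having age $v$. Every player satisfies*

$$
\mathbb EY_{u+v}\le\mathbb Ef\big(W_{u,v}+\ell_{e_{u,I_u}}\big),
$$

*with equality if it always follows the pointer.*

*Proof.* Fix the player's coins, all the bits $\zeta_t$ and $\chi_t$, and the history before slot $u$. Let $j_0=e_{u,I_u}$. For $1\le w\le v$, let $j_w$ be the track played in slot $u+w$, and put $X_w=W_{u,w}+\ell_{j_w}$. Observing the reward is equivalent to observing $X_w$.

Before slot $u+w$, the only value of $\sigma_{u+w}$ that has been used is the pointer $\sigma_{u+w}(j_{w-1})$. This pointer is uniform whatever the earlier tracks and observations. Following it gives $j_w=j_{w-1}$. Leaving it makes $j_w$ uniform on the other 12 tracks.

Hence the joint density of tracks and observations is proportional to the product of the probability of $j_0$, these transition probabilities, and the Laplace densities of the increments $W_{u,w}-W_{u,w^-}$. Here $W_{u,w}=X_w-\ell_{j_w}$ for $w\ge1$. The observations determine the slots in which the player left the pointer.

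If it never left, then $j_v=j_0$ and the two rewards agree. Otherwise let $w_0\le v$ be the last age at which it left. Condition on the observations through slot $u+v$ and on $j_0,\ldots,j_{w_0-1}$. The common value $j_{w_0}=\cdots=j_v$ has 12 possibilities.

Changing this value alters only the increments with $w^-<w_0\le w$. There are at most $k$ of them, and each moves by at most $2\gamma$. So the 12 conditional probabilities are within a factor $e^{2\gamma k/s}=e^{1/2}<2$ of each other. Each is thus at most $1/6$, and $j_v\in\{1,2\}$ has conditional probability at most $1/3$.

Write $x=X_v$ and $a=f(x+\gamma)-f(x)$. The difference between the two rewards is $f(x)-f(x-\ell_{j_v}+\ell_{j_0})$.

- If $j_v\ge3$, it is at most $-a$.
- If $j_v\in\{1,2\}$, it is at most $f(x)-f(x-\gamma)\le e^\gamma a\le2a$, because $|(\ln f')'|\le1$ and $\gamma\le1/4$.

Its conditional mean is therefore at most $\frac13\cdot2a-\frac23a=0$. ∎

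*Proof of Theorem 3.* We first reduce the loss to a count of plays of $i^*$. Let $\Gamma_v=\mathbb E[f(W_{u,v}+2\gamma)-f(W_{u,v}+\gamma)]$. The variance of $W_{u,v}$ is at most $2ks^2=2$, so $|W_{u,v}|\le2$ with probability at least $1/2$. Since $f'\ge1/15$ on $[-2.5,2.5]$, we have $\Gamma_v\ge\gamma/30$.

The event that slot $u+v$ has age $v$ has probability $p(1-p)^v$ and is independent of $I_u$. The right side in Lemma 5 equals

$$
\mathbb Ef(W_{u,v}+\gamma)+\big(\tfrac12+\varepsilon\,\mathbb P\{I_u=i^*\}\big)\Gamma_v .
$$

So the expected reward in slots up to $n$ whose latest entry is at least 1 is at most a policy-independent constant plus

$$
\varepsilon\sum_{u=1}^n\beta_u\,\mathbb P\{I_u=i^*\},\qquad \beta_u=\sum_{v=1}^{\min\{L,n-u\}}p(1-p)^v\,\Gamma_v .
$$

Equality holds for the listed policies. For $u\le n-L$ the weights $\beta_u$ have a common value $\beta$, and the remaining weights are no larger. Since $(1-p)^L\ge1/2$, we have $\beta\ge\gamma/120$.

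At most $L$ active slots in $\{1,\ldots,n\}$ have their latest entry before slot 1. In each, any two arms differ in reward by at most $\gamma/2$. Let $I_u^\circ$ be the group played by the listed policy whose half contains $i^*$. Its expected advantage over the player is at least

$$
\varepsilon\beta\Big[\sum_{u=1}^n\big(\mathbb P\{I_u^\circ=i^*\}-\mathbb P\{I_u=i^*\}\big)-L\Big]-\frac{\gamma L}2 . \tag{7}
$$

Put $z_u=\lambda(u-1)\le1/2$. This listed policy sees every announcement, so

$$
\mathbb P\{I_u^\circ=i^*\}\ge1-e^{-z_u}\ge\tfrac34z_u .
$$

We now bound the player's probability. Let $\mathbb P_i'$ be the law of its history when $i^*=i$ and announcements are suppressed. Let $\mathbb P_0$ be that law when, in addition, $\varepsilon=0$. Let $N_i$ be the number of plays of group $i$.

Given the player's coins and all the $\zeta$, $\sigma$ and $\xi$ variables, the two laws differ only through the values $e_{t,i}$ at entries where group $i$ is played. Each such value contributes relative entropy $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. Since $\zeta_t$ is independent of $I_t$, the chain rule gives

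$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le4\varepsilon^2p\,\mathbb E_0N_i .
$$

By the inequalities of Pinsker and Jensen, the total-variation distances $\mathrm{tv}_i$ between $\mathbb P_0$ and $\mathbb P_i'$ have average at most $\varepsilon\sqrt{n/(mL)}=1/200$.

Couple the true run with the suppressed run. They agree until the player sees an announcement, and the bits $\chi_t$ are independent of the suppressed run. So, when $i^*=i$,

$$
\mathbb P\{I_u=i\}\le\mathbb P_i'\{I_u=i\}+\lambda\sum_{t=1}^{u-1}\mathbb P_i'\{I_t\text{ is in the half containing }i\}.
$$

Replacing $\mathbb P_i'$ by $\mathbb P_0$ changes the right side by at most $2\,\mathrm{tv}_i$. Its average over $i$ is therefore at most

$$
\frac1m+\frac{z_u}2+\frac1{100}\le\frac{z_u}2+\frac1{50}.
$$

Averaged over $i^*$, the bracket in (7) is at least $(n-1)/16-n/50-L$. This is at least $n/50$ when $n\ge100L$. Hence, for some $i^*$, the advantage is at least

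$$
\gamma\Big(\frac{\sqrt{mLn}}{1.2\cdot10^6}-\frac L2\Big).
$$

For large $C_0$, the second term is at most half of the first. The theorem follows from $\gamma=1/(4k^{3/2})$, $k\le\log_2\tau$ and $mL\ge K\tau/104$. ∎

**Remark 2.** Suppress the announcements, and list the $m$ policies that follow the pointer within a fixed group. By Lemma 5, the policy for $i^*$ is optimal among all policies, up to the constant $\gamma L/2$. This family has the finite-option structure of [1] for average reward. The proof above, with $I_u^\circ=i^*$, gives the same lower bound for its strict regret.

### C. Near-Logarithmic Regret on Each Finite Model

A *finite model* has finitely many hidden states and observations. In each slot, the observation and the next hidden state are drawn from a law that depends on the current hidden state and the arm played. The model is *communicating* if every hidden state can be reached from every other under some sequence of plays. Condition (1) is not assumed here.

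Let $V_n'$ be the largest expected $n$-slot reward of the machine, over all initial pairs of a machine state and a hidden state.

**Theorem 4.** *For every finite communicating model and every finite list of finite-state policies, there are constants $C_1,C_2$, depending on the model, the list and $G$, such that Algorithm 2 satisfies*

$$
V_n'-\mathbb E\sum_{t=1}^nY_t\le C_1G(n)\ln n+C_2\qquad\text{for all }n .
$$

Under the machine, the pair of states is a finite Markov chain, possibly with several closed classes. We need one fact about such chains and an analogue of Lemma 2.

**Fact 2** (Poisson equation [19] and optional stopping). For a finite Markov reward chain there is a constant $H$ with two properties. The expected time to enter a closed irreducible class is at most $H$. From any state of such a class, with average reward $\mu$, every bounded stopping time $S$ satisfies $|\mathbb E\sum_{t\le S}(Y_t-\mu)|\le H$.

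**Lemma 6.** *Suppose that, whatever the history before a trial, each hidden state has probability at least $\alpha$ when its run begins. Then (3) holds for every $n$, with $\rho=\alpha/K$ and $g=V_n'/n$.*

*Proof.* Let $p^*$ be the largest success probability of a run, over all initial pairs. Apply Lemma 1 to the rewards, less $\theta$, of the chain started from a pair attaining $V_n'$. By the Markov property, each index is good with probability at most $p^*$. Hence $np^*\ge V_n'-n\theta-b$. A trial starts its run from a pair attaining $p^*$ with probability at least $\alpha/K$. ∎

*Proof of Theorem 4.* Let $g^*$ be the largest average reward of a closed class. Let $\Delta$ be its distance to the next distinct value, or 1 if there is none. Starting from the stationary law of a best class shows $V_n'\ge ng^*$. Fact 2 shows $V_n'\le ng^*+2H$. So it suffices to bound the *loss* $\sum_t(g^*-Y_t)$.

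Consider a block of length $T$ with parameter $h$. Uniformly random play induces an irreducible chain on the hidden states. Once $h$ is at least their number, Lemma 6 applies with $\alpha=\alpha_0/h$, for a constant $\alpha_0>0$ of the model. Assume also that $h\ge\max\{K/\alpha_0,4/\Delta\}$. Only finitely many blocks violate these conditions, and they contribute a constant.

*The aspiration stays high.* A run that reaches score $b$ has survived at least $b$ slots. In Lemma 6, let $n\to\infty$ and then $b\to\infty$. This shows that Trial$(\theta,\infty)$ never fails with probability at least $\alpha_0(g^*-\theta)/(Kh)$.

For $\theta$ to drop below $g^*-2/h$, there must be $M$ failures at the unique level in $[g^*-2/h,\,g^*-1/h)$. This has probability at most $\exp(-\alpha_0M/(Kh^2))\le1/T$. So trials with $\theta<g^*-2/h$ contribute at most 1 to the expected loss.

*Every other trial is cheap.* Take a trial with $\theta\ge g^*-2/h\ge g^*-\Delta/2$, truncated at any fixed slot of the block. Its pause loses at most $h$. The $S_0$ slots before its run enters a closed class lose at most $\mathbb ES_0\le H$. If that class has average reward $g^*$, the rest of the run loses at most $H$ in expectation.

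Otherwise the class has average reward at most $\theta-\Delta/2$. The score is at most $S_0$ on entry and never drops below $-1$. By Fact 2, conditionally on the history at entry, the number $S$ of further slots satisfies

$$
-1-S_0\le H-\tfrac\Delta2\,\mathbb ES .
$$

The trial's conditional expected loss is thus at most $h+2H+2(2H+1)/\Delta$.

*Summation.* No trial fails at $\theta=0$, so the block contains at most $hM+1$ trials. Its expected loss up to any fixed slot is therefore $O(h^5\ln T)$.

If slot $n$ lies in block $i\ge2$, then $T_{i-1}<n$. Every block so far has $h^5\le32G(n)$, and $\sum_{i'\le i}\ln T_{i'}\le4\ln n$. Summing over blocks proves the theorem. ∎

## VII. Examples

**Spectrum access beyond the two-state model.** For $N$ channels in a fixed circular order, the two rules of [1] are machines with $N$ and $2N$ states. Let the channels be independent hidden Markov chains, possibly non-identical and sensed with errors. Theorem 1 gives regret $O\big(\sqrt{Nt_{\rm mix}\,n\ln(Nn)}\big)$ against the better rule. If the chains are finite, irreducible and aperiodic, Theorem 4 gives regret $O(G(n)\ln n)$.

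**A policy that forgets slowly.** Take two i.i.d. Bernoulli arms with means $1/2$ and $3/4$. The rule that changes arm after $k$ consecutive zeros has $2k$ states, and its average reward tends to $3/4$ as $k$ grows. Started on the worse arm, it stays there for order $2^k$ slots. Its transient constant, which enters the bounds of [1] and [11], is therefore $\Omega(2^k)$. In Theorem 1 it adds only $2k$ to $K$, and $\tau=1$.

**A policy that never forgets.** In each slot, one of two arms is chosen by a fair coin to pay 1, and the other pays 0. The paying arm reveals the next paying arm, and the other reveals the next non-paying arm. This environment is $(2,0)$-mixing. The policy that plays the revealed arm earns 1 forever or 0 forever, according to its first move. It is not unichain, but Theorem 1 applies to any list containing it.

## VIII. Conclusion

When the arms of an uncontrolled restless bandit mix, a meta-policy can compete with any finite list of finite-state policies, whether or not those policies reach a steady state. In the range covered by Theorem 3, the minimax regret is $\sqrt{K\tau n}$ up to a factor $O(\ln^{3/2}\tau)$. The length of each run need not be chosen in advance, because the run's own rewards determine when to stop.

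Three questions remain open. The first is the exact logarithmic factor. The second is whether the factor $\sqrt\tau$ is needed for mutually independent arms, since our lower bound uses dependent ones. The third is whether the linear dependence on an unknown $\tau$ in Theorem 2 can be improved.
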